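# Federated Averaging with Short Local Gradient Flow Converges to One-Shot Averaging on Wide Two-Layer Linear Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) is biased on heterogeneous data, and the usual remedy is to shorten local training. We show that this remedy fails in the long run when a network ends in two trainable linear layers, a projector and a classifier. We assume a wide projector, a full-rank initialization, full participation and no weight decay. Our main theorem treats local gradient flow on a frozen backbone, with client losses that have positive definite Hessians and attain their minima. For every sufficiently small local training time, the global model converges to the average of the clients' own minimizers. This is the output of one-shot averaging, and it does not depend on the local training time. With one class per client and a square or label-smoothed loss, the limit ignores its input. For polynomially decaying local training times, the critical decay exponent is $1/2$. For arbitrary trainable backbones with bounded outputs, we show that label skew with overlapping classes keeps the long-run prediction drift above a constant, however small the step size, once there are enough local SGD steps. Under short gradient flow, the drift survives a quadratic anchor penalty on the features alone or on the classifier alone. With a frozen, nondegenerate backbone, penalizing both makes the drift vanish with the local training time.

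## I. Introduction

In FedAvg [1], clients train a common model on their own data and a server averages the results. When the data differ across clients, the local steps introduce a bias. Its size is governed by the local training time $T$, the step size multiplied by the number of local steps.

For strongly convex losses this bias is well understood [3]–[7]. As $T\to0$, the limit of FedAvg approaches the minimizer $W^*$ of the global loss. As $T\to\infty$, it approaches the average $\overline W$ of the local minimizers, which one-shot averaging [8] computes in a single round. A small $T$ is therefore regarded as slow but safe.

Zhou, Zhang and Tsang [2] reported that client disagreement in neural networks persists after the global model has settled. They attributed this to a *vicious cycle* in which inconsistent features and diverging classifiers reinforce each other, and they proposed FedFA, which ties both to shared anchors. Their analysis of the cycle compares individual gradient updates. It leaves open whether the feedback accumulates over rounds, where it leads, and whether both sides must be controlled.

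We answer these questions for networks whose last two layers are linear and wide, trained without weight decay. The feedback does accumulate. Averaging clients that disagree inflates the two layers, and larger layers let each client adapt faster in the next round. Eventually a short round is enough for each client to solve its own problem. Our contributions are as follows.

- **Drift cannot be tuned away.** For any trainable backbone with bounded outputs, under label skew with overlapping classes, long-run prediction drift stays above a constant as $T\to0$, provided there are enough local SGD steps (Theorem 1).
- **The limit is one-shot averaging.** For local gradient flow on a frozen backbone with regular convex losses, the global model converges to $\overline W$ for *every* sufficiently small $T$ (Theorem 2). It first approaches $W^*$ and later leaves it, unless $\overline W=W^*$.
- **The critical decay exponent is $1/2$.** In the same setting, start from a small $T$ and let it decay like $r^{-a}$ in round $r$. The iterates approach $W^*$ if $1/2<a\le1$, and approach $\overline W$ in time average if $a<1/2$ (Theorem 3).
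- **One-sided anchor penalties fail.** Under short gradient flow with fixed anchors, a quadratic penalty on either side alone leaves the drift bound in force. Penalties on both sides give drift $O(T)$ for a frozen, nondegenerate backbone (Theorem 4).

Section II discusses earlier work and Section III sets up the problem. Section IV identifies the cycle, Section V determines its limit, and Section VI treats anchors. Section VII concludes. The paper is theoretical, and the proofs are in the Appendix.

## II. Related Works

*1) Analyzing the bias of local updates:* Decaying steps remove the bias for strongly convex losses [3]. The fixed points at a constant step are described in [5]–[7]. Nonconvex guarantees such as those in [2], [4] assume uniform smoothness and bounded gradients or gradient dissimilarity. Our results show that FedAvg itself can drive the weights out of every bounded set, so these constants cannot be fixed in advance. Kernel-regime results [9] concern networks that interpolate the pooled data, whereas we study clients whose optima conflict.

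*2) Analyzing weight growth under local adaptation:* The closest work is by Saunshi et al. [10]. They showed that Reptile inflates the first layer of a two-layer linear network. Their setting has two regression tasks $\pm w_*$ with isotropic inputs, an aligned initialization, and local training run to convergence. The idea that averaging adapted models inflates a layer is theirs. We treat general losses and full-rank initializations, and we *derive* complete local adaptation from arbitrarily short local training.

Related mechanisms appear in the expansion of Reptile [11], in the preconditioning effect of extra linear layers [12], and in representation learning by FedAvg [13]. Ma and Obuchi [14] find the limiting head in a regularized unconstrained feature model. They assume exact local optimization and also give a local result for short rounds. Progressive sharpening in FedAvg is observed experimentally in [15]. We use the known conservation of layer imbalance [16] and its link to convergence speed [17].

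*3) Controlling features or classifiers:* MOON [18] regularizes features, CCVR [19] recalibrates the classifier, and FedFA [2] acts on both. Theorem 4 gives a precise version of the thesis of [2] that both sides need control.

## III. Preliminaries and Problem Formulation

### A. Terminology

There are $C$ classes. The network outputs $\Phi\Theta\psi(x)$, where

- $\psi(x)\in\mathbb R^d$ is a backbone whose last coordinate equals $1$;
- $\Theta\in\mathbb R^{m\times d}$ is a projector, which produces the feature $\Theta\psi(x)$;
- $\Phi\in\mathbb R^{p\times m}$ is the classifier.

Several models in [2] have such a head, with a narrower projector than we assume. For cross-entropy we use centered logits, so $p=C-1$. Put $n=p+d$, $W=\Phi\Theta$, and

$$Z=\begin{pmatrix}\Phi\\ \Theta^\top\end{pmatrix},\quad P=ZZ^\top=\begin{pmatrix}A&W\\W^\top&B\end{pmatrix},\quad J=\begin{pmatrix}I_p&0\\0&-I_d\end{pmatrix},\quad \widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

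If a loss has gradient $G$ in $W$, its gradient in $Z$ is $\widehat GZ$. Its gradient flow satisfies $\dot W=-\mathcal KG$, where $\mathcal KX=AX+XB$.

Matrix norms are Frobenius norms unless marked otherwise. The symbols $\lesssim$ and $O(\cdot)$ hide constants, and $c$ is a positive constant that may change between lines.

**Assumption 1** (Wide head). The initial matrix $Z_0$ has rank $n$.

This holds almost surely for a Gaussian initialization of any scale when $m\ge n$.

### B. Federated learning

There are finitely many clients, with weights $q_i>0$ that sum to one. We write $\mathbb E_i$ for the weighted average over clients. In round $r$, every client starts from $Z=Z_r$. It runs either $K$ steps of size $\eta=T/K$ or gradient flow for time $T$. The server averages the results to obtain $Z'=Z_{r+1}$. There is no weight decay.

Let $G_i$ be client $i$'s gradient in $W$ during the round. Define

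$$\Lambda_i=\int_0^TG_i\,dt,\qquad \ell_i=\int_0^T\|G_i\|\,dt,\qquad \bar\Lambda=\mathbb E_i\Lambda_i,\qquad \lambda_i=\Lambda_i-\bar\Lambda.$$

For discrete steps, the integrals mean $\eta$ times the corresponding sums. We work in two settings.

**Assumption 2** (Trainable backbone). The loss is cross-entropy. The backbone is any network, trained and aggregated by any rule, such that $\|\psi(x)\|\le\omega$ throughout.

**Assumption 3** (Frozen backbone). Client $i$ has a fixed, twice continuously differentiable loss $L_i(W)$. Its Hessian is positive definite everywhere, and it has a minimizer $W_i^*$.

Under Assumption 3, let $L=\mathbb E_iL_i$, $W^*=\arg\min L$, and $\overline W=\mathbb E_iW_i^*$.

### C. Data heterogeneity in federated learning

Let client $i$ have input law $\mathbb P_i$ and label proportions $\pi_i$. For a predictor $s$ with values in the probability simplex, set $h_i(s)=\mathbb E_{\mathbb P_i}s(x)-\pi_i$. Define

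$$\gamma=\inf_s\big(\mathbb E_i\|h_i(s)-\mathbb E_jh_j(s)\|^2\big)^{1/2},$$

where the infimum is over all measurable predictors.

Under *label skew*, the clients share the class-conditional laws. Suppose that no two of these laws are mutually singular and that $\pi_i\ne\pi_j$ for some pair. Then $\gamma>0$, because

$$\|h_i(s)-h_j(s)\|_1\ge\|\pi_i-\pi_j\|_1-\|\mathbb P_i-\mathbb P_j\|_1>0.$$

If one predictor fits every label exactly, then $\gamma=0$.

Let $s_r$ be the global softmax predictor, and $s_{i,t}$ the local one during round $r$. The *prediction drift* $\delta_r\ge0$ is defined by

$$\delta_r^2=\mathbb E_i\frac1T\int_0^T\mathbb E_{\mathbb P_i}\|s_{i,t}(x)-s_r(x)\|^2dt.$$

## IV. Motivation: Disagreement Inflates the Head

Local gradient flow conserves $D=\Phi^\top\Phi-\Theta\Theta^\top$ [16]. Averaging does not. If client $i$ returns $(\Phi_i,\Theta_i)$, then

$$D'-D=\underbrace{\mathbb E_i(\Theta_i-\Theta')(\Theta_i-\Theta')^\top}_{\text{feature inconsistency}}-\underbrace{\mathbb E_i(\Phi_i-\Phi')^\top(\Phi_i-\Phi')}_{\text{classifier divergence}}.$$

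In a wide head the two terms do not cancel, and both contribute to the volume $\det P$.

**Lemma 1** (Volume growth. See proof in Appendix A). *Suppose $P\succ0$ and every $\ell_i$ is below a sufficiently small absolute constant. Then*

$$\tfrac12\log\frac{\det P'}{\det P}=\mathbb E_i\|\lambda_i\|^2-\eta^2\,\mathbb E_i\sum_{k=1}^K\|G_{i,k}\|^2+O(\mathbb E_i\ell_i^4),$$

*with an absolute implied constant. For gradient flow the middle term is absent.*

Cross-entropy does not let the volume grow quickly. The clients' accumulated gradients must therefore nearly agree. When $\gamma>0$, this forces their predictions to differ.

**Theorem 1** (Persistent drift. See proof in Appendix A). *Let Assumptions 1 and 2 hold, with $\omega T$ below a sufficiently small absolute constant. Let each client take $K$ SGD steps on fresh minibatches from its distribution. Then, for all $R\ge2$,*

$$\Big(\mathbf E\,\frac1R\sum_{r<R}\delta_r^2\Big)^{1/2}\ \ge\ \gamma-O\Big(T+\frac1{\sqrt K}+\sqrt{\frac{\log R}{RT^2}}\Big).$$

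*Here $\mathbf E$ averages over the sampling. The implied constant depends only on $\omega$, $C$ and $Z_0$.*

**Observation 1** (The cycle). Disagreement enlarges the layers, and larger layers increase the operator $\mathcal K$ that sets the speed of local adaptation. Reducing $T$ only postpones the resulting drift.

## V. The Long-Run Limit of Federated Averaging

This section uses Assumption 3 and local gradient flow.

### A. One-round analysis

The losses are coercive. We can therefore fix $\rho$ such that

$$\mathbb E_iL_i(V_i)\le L(W^*)+1\quad\Longrightarrow\quad\max_i\|V_i\|\le\rho-1.\tag{1}$$

Call a round *regular* if it starts with $P\succ0$ and $\|W\|\le\rho$. In the next three lemmas $T$ is sufficiently small. The constants and the threshold for $T$ depend on the losses and client weights, but **not on the size of $Z$**.

**Lemma 2** (No cancellation within a round. See proof in Appendix B). *In a regular round, $\ell_i\lesssim\|\Lambda_i\|$.*

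This resembles the length bound for self-contracted curves [20], here for the integrated gradient.

**Lemma 3** (A bounded potential. See proof in Appendix C). *Let $\iota=\sqrt{-1}$. There is $\sigma>0$ such that*

$$\mathcal V(Z)=\log|\det(P+\iota\sigma J)|-\log\det P$$

*is nonnegative, is conserved by gradient flow, and satisfies $\mathcal K\succeq\sigma e^{-\mathcal V}$. In a regular round,*

$$\mathcal V(Z')\le\mathcal V(Z)-\mathbb E_i\ell_i^4+O(\|\bar\Lambda\|^4).$$

It remains to control $\bar\Lambda$. We allow the local time $T_r$ to depend on the round, and put $v_r=Z_{r+1}-Z_r$.

**Lemma 4** (Contraction of the server step. See proof in Appendix D). *Suppose round $r$ is regular and $\mathcal K_r\succeq k_0>0$. Constants and thresholds may now also depend on $k_0$. Then*

$$\|\bar\Lambda_r\|^2\lesssim\|v_r\|^2+\mathbb E_i\ell_i^3.\tag{2}$$

*There is $\varepsilon_0>0$ with the following property. If also round $r+1$ is regular, $\|v_r\|\le\varepsilon_0T_r$, and $T_r/2\le T_{r+1}\le T_r$, then*

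$$\|v_{r+1}\|^2\le(1-cT_r)\|v_r\|^2+O(T_rf_r),\qquad f_r=\mathbb E_i\ell_i^3+\frac{(T_r-T_{r+1})^2}{T_r^3}.\tag{3}$$

### B. Convergence to one-shot averaging

**Theorem 2** (Limit of FedAvg. See proof in Appendix E). *Under Assumptions 1 and 3, there is $T_*>0$ such that FedAvg with local gradient flow for any constant time $T\in(0,T_*]$ satisfies*

$$\lim_{r\to\infty}W_r=\overline W=\sum_iq_iW_i^*.$$

*The product returned by client $i$ converges to $W_i^*$. Unless all $W_i^*$ coincide, $\|Z_r\|\to\infty$. Moreover, for $R\ge2$ and with a constant independent of $T$,*

$$\frac1R\sum_{r=1}^R\|W_r-\overline W\|^2\lesssim\frac{\log R}{RT^2}.$$

On bounded intervals of total training time, FedAvg tracks centralized gradient flow as $T\to0$. That flow converges to $W^*$ (Appendix E). Hence

$$\lim_{t\to\infty}\lim_{T\to0}W_{\lfloor t/T\rfloor}=W^*,\qquad\text{whereas}\qquad\lim_{T\to0}\lim_{r\to\infty}W_r=\overline W.$$

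### C. Consequences under label skew

**Corollary 1.** *Let Assumption 1 hold. Suppose every client has a finite, positive definite second moment $\mathbb E_{\mathbb P_i}\psi\psi^\top$, and let $T$ be constant and sufficiently small.*

1. *Suppose each client holds one class, and the loss is the square loss or cross-entropy with label smoothing. Then the global outputs converge to a vector that does not depend on $x$.*
2. *Suppose there is label skew with all $\pi_{i,y}>0$, the loss is cross-entropy, and the class posterior under the uniform prior is a softmax of linear functions of $\psi$. Then the global model converges to the Bayes posterior for the prior proportional to $\prod_i\pi_{i,y}^{q_i}$. The minimizer $W^*$ corresponds to the prior $\sum_iq_i\pi_{i,y}$.*

*Proof.* In the first case, a constant output minimizes each client's loss at every input. In the second, Bayes' rule shows that $W_i^*$ is a common matrix plus the centered vector $\log\pi_i$ in the last column. In both cases the Hessians are positive definite, so Theorem 2 applies. ∎

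The first conclusion holds however well the classes are separated. In the second, a single client that rarely sees a class can suppress it for everyone.

### D. Decaying local training

Let $\zeta^2$ be the largest eigenvalue of $S=\mathbb E_i(\widehat{G_i^*})^2$, where $G_i^*=\nabla L_i(W^*)$.

**Theorem 3** (Critical decay exponent. See proof in Appendix F). *Let Assumptions 1 and 3 hold, and use local gradient flow with $T_r=b(r+r_0)^{-a}$. Here $b>0$, $0<a\le1$, and $r_0$ is sufficiently large given these and the problem.*

1. *If $a<1/2$, then $\frac1R\sum_{r=1}^R\|W_r-\overline W\|^2=O(R^{2a-1}\log R)$.*
2. *If $a>1/2$, then $W_r\to W^*$.*
3. *If $a=1/2$ and $b^2\zeta^2<1/2$, then $W_r\to W^*$.*
4. *If $a=1/2$, then with a constant independent of $b$,*
$$\limsup_{R\to\infty}\frac1{\log R}\sum_{r=1}^R\frac{\|W_r-\overline W\|^2}{r}\lesssim\frac1{b^2}.$$

For the common schedule $b/\sqrt r$, the constant $b$ thus decides whether the optimum is reached whenever $\overline W\neq W^*$. We do not claim that the condition in part 3 is necessary.

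## VI. Federated Learning with Anchors on One or Both Sides

Fix anchors $\mathbf a_1,\dots,\mathbf a_C\in\mathbb R^m$ and a reference classifier $\Phi^\circ$ whose rows lie in their span. The feature penalty and the classifier penalty are

$$\frac\mu2\,\mathbb E\|\Theta\psi(x)-\mathbf a_y\|^2\qquad\text{and}\qquad\frac\nu2\|\Phi-\Phi^\circ\|^2.$$

The calibration loss of [2] is the average cross-entropy of $\Phi\mathbf a_y$ against the label $y$.

**Theorem 4** (One-sided and two-sided anchoring. See proof in Appendix G). *Let Assumption 2 hold. Train the head by local gradient flow on cross-entropy plus the penalties below. Let $T$ be sufficiently small given the penalties and the problem. The implied constants are independent of $T$ and $R$.*

1. *Use either the feature penalty with any $\mu>0$, with or without calibration, or the classifier penalty alone with any $\nu>0$. Suppose $Z_0$ has rank $n$ on the orthogonal complement of the anchors. Then, for $R\ge2$,*
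$$\Big(\frac1R\sum_{r<R}\delta_r^2\Big)^{1/2}\ge\gamma-O\Big(\sqrt{\frac{\log R}{RT^2}}\Big).$$
2. *Use both penalties. Suppose the backbone is frozen and $\mathbb E_{\mathbb P_i}\psi\psi^\top\succ0$ for all $i$. Then the weights stay bounded and $\sup_r\delta_r=O(T)$.*

**Observation 2** (Breaking the cycle). An anchor penalty on one layer leaves the other layer free to grow. Calibration does not stop this, because it only acts on the span of the anchors. Part 1 therefore applies to continuous-time FedFA with fixed anchors and no weight decay.

## VII. Conclusion and Future Works

For a wide two-layer linear head, the feedback between features and classifiers determines where FedAvg ends up. Under the assumptions of Theorem 2, short local training has the same limit as one-shot averaging.

Several restrictions remain.

- The exact limit is proved for gradient flow. A fixed number of discrete steps approximates it only on finite horizons, although Theorem 1 holds for discrete steps at all horizons.
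- The threshold $T_*$ is not explicit, and our constant in Lemma 2 is exponential in $pd$.
- We do not analyze narrow projectors, a nonlinearity between the two layers, moving anchors, or weight decay. In particular, the theorems do not cover the experiments of [2].

A natural next step is to find how much weight decay is needed to stop the cycle.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

*Lemma 1.* Client $i$ returns $M_iZ$. Here $M_i$ is the ordered product of the matrices $I-\eta\widehat G_{i,k}$, or the solution at time $T$ of $\dot M_i=-\widehat G_iM_i$ with $M_i(0)=I$. With $M=\mathbb E_iM_i$, we have $P'=MPM^\top$.

Expand $\log\det M=\operatorname{tr}\log M$ in products of the matrices $\widehat G$. Products of odd degree have zero diagonal blocks, so they are traceless. Since $\operatorname{tr}\widehat G^2=2\|G\|^2$, the terms of degree two sum to

$$\mathbb E_i\Big(\|\Lambda_i\|^2-\eta^2\sum_k\|G_{i,k}\|^2\Big)-\|\bar\Lambda\|^2.$$

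The trace of a product of at least two matrices is bounded by the product of their Frobenius norms. By Hölder's inequality, the terms of degree $j\ge4$ total at most $O(1)^j\,\mathbb E_i\ell_i^j$. Summing over $j$ proves the lemma. ∎

*Theorem 1.* Every minibatch gradient satisfies $\|G\|\le\sqrt2\omega$. The minibatch loss is nonnegative and convex in $W$, and equals $\log C$ at zero. Hence

$$-\langle G,W\rangle\le\log C.\tag{4}$$

One step therefore changes $\|Z\|^2$ to at most $(1+2\omega^2\eta^2)\|Z\|^2+4\eta\log C$. The squared norm is convex, so

$$\|Z_R\|^2\le e^{2\omega^2RT^2/K}\big(\|Z_0\|^2+4RT\log C\big).$$

Since $\det P_R\le\|Z_R\|^{2n}$, summing Lemma 1 gives

$$\frac1{RT^2}\sum_{r<R}\mathbb E_i\|\lambda_i\|^2\lesssim T^2+\frac1K+\frac{\log R}{RT^2}.\tag{5}$$

The last column of $G_{i,k}$ has conditional mean $h_i(s_{i,k})$. So the last column of $\Lambda_i/T$ equals $h_i(s_r)+e_i+\xi_i$. Here $\mathbb E_i\|e_i\|^2\le\delta_r^2$ by Jensen's inequality, and the martingale average $\xi_i$ satisfies $\mathbf E\|\xi_i\|^2\le2/K$. Taking standard deviations across clients gives

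$$\gamma\le T^{-1}\big(\mathbb E_i\|\lambda_i\|^2\big)^{1/2}+\delta_r+\big(\mathbb E_i\|\xi_i\|^2\big)^{1/2}.\tag{6}$$

Minkowski's inequality over rounds and sampling, together with (5), finishes the proof. ∎

### B. Basic estimates and proof of Lemma 2

Each $L_i$ decreases along its own flow. In regular rounds, all $W_i(t)$ therefore lie in a fixed compact convex set that contains the minimizers. On this set $\alpha I\preceq\nabla^2L_i\preceq\beta I$ for some $\alpha>0$. Consequently

$$\|G_i\|^2\asymp\|W_i-W_i^*\|^2\asymp L_i-\min L_i,\qquad \ell_i\lesssim T,\qquad \|G_i(t)\|\lesssim\|G_i(s)\|\ \ (t\ge s).$$

From now on $\mathcal K$ denotes the operator at the start of the round. Since $\dot A=-GW^\top-WG^\top$, and similarly for $B$, the operator changes by $O(\ell_i)$ during the round. With $\Lambda_i(t)=\int_0^tG_i$, this gives

$$W_i(t)=W-\mathcal K\Lambda_i(t)+O(\ell_i^2),\qquad\|\mathcal K\Lambda_i(t)\|\lesssim1.\tag{7}$$

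Let $\mathcal D$ be the derivative of $Z\mapsto\Phi\Theta$ at the start of the round. Then $\mathcal D^*X=\widehat XZ$ and $\mathcal D\mathcal D^*=\mathcal K$. By (7), $\|\mathcal D^*\Lambda_i(t)\|^2\lesssim\ell_i$. Also

$$Z_i(t)-Z=-\mathcal D^*\Lambda_i(t)-\int_0^t\widehat G_i(Z_i-Z).$$

It follows that

$$\sup_t\|Z_i(t)-Z\|\lesssim\ell_i^{1/2},\qquad Z'-Z=-\mathcal D^*\bar\Lambda+O(\mathbb E_i\ell_i^{3/2}).\tag{8}$$

A product of averages differs from the average of products by a covariance. Using (8) and $\|G_i(T)\|\lesssim\ell_i/T$, we obtain

$$W'=\mathbb E_iW_i(T)+O(\mathbb E_i\ell_i),\qquad\|W_i(T)-W_i^*\|\lesssim\ell_i/T.\tag{9}$$

*Lemma 2.* Drop the client index. Let $e(t)$ be the current product minus the client's minimizer, and let $y(s)=\|\Lambda\|+\int_0^s\|G\|$.

Fix $s$ and put $\xi(t)=\int_s^tG$. Then $e(t)=e(s)-\mathcal K\xi(t)+O(T\int_s^t\|G\|)$, so

$$c\int_s^T\|G\|^2\le\int_s^T\langle G,e\rangle\le\langle\xi(T),e(s)\rangle-\tfrac12\langle\xi(T),\mathcal K\xi(T)\rangle+O(T^2)\int_s^T\|G\|^2.$$

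Since $\|\xi(T)\|\le y(s)$, for small $T$ we get

$$\int_s^T\|G\|^2\lesssim y(s)\|G(s)\|.\tag{10}$$

Let $k_1\ge\dots\ge k_N$ be the eigenvalues of $\mathcal K$, where $N=pd$. Let $\Pi_j$ project onto the eigenvectors numbered $j,\dots,N$, and let $\Pi_{N+1}=0$. For $j\le N$, let $s_j$ be the first time at which

$$\|\Pi_je\|\ge\frac{\alpha}{2\beta}\|e\|,$$

or $T$ if there is no such time. Set $s_{N+1}=T$. Then $0=s_1\le\dots\le s_{N+1}$. Put $t_j=\min(1/k_j,\,T-s_j)$.

On $[s_j,s_{j+1})$ we have $\langle G,(I-\Pi_{j+1})e\rangle\ge\frac\alpha2\|e\|^2$. Hence $\|(I-\Pi_{j+1})G\|\gtrsim\|G\|$, and the excess loss decays at rate at least $ck_j-O(T)$. Therefore

$$y(s_{j+1})-y(s_j)\lesssim t_j\|G(s_j)\|.$$

If $s_j<T$, then after time $s_j$ we have $\|\Pi_j\dot e\|\lesssim(k_j+T)\|e(s_j)\|$. So $\|e\|\gtrsim\|e(s_j)\|$ for a further time $ct_j$. Now (10) gives $t_j\|G(s_j)\|\lesssim y(s_j)$.

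Thus $y(s_{j+1})\lesssim y(s_j)$ for each $j$. After $N$ steps, $\ell\le y(T)\lesssim y(0)=\|\Lambda\|$. ∎

### C. Proof of Lemma 3

The matrix $JP$ is similar to $P^{1/2}JP^{1/2}$. Its eigenvalues $\tau_j$ are therefore real and nonzero, and exactly $p$ are positive. Hence

$$\mathcal V=\tfrac12\sum_j\log(1+\sigma^2/\tau_j^2)\ge0,\qquad|\tau_j|\ge\sigma e^{-\mathcal V}.$$

We have $P^{1/2}JP^{1/2}\preceq P^{1/2}\operatorname{diag}(I_p,0)P^{1/2}$, and the nonzero eigenvalues on the right are those of $A$. So $A\succeq\sigma e^{-\mathcal V}I$, which gives the bound on $\mathcal K$.

Since $\widehat GJ+J\widehat G=0$, every flow satisfies $M_i^\top JM_i=J$. It therefore preserves the spectrum of $JP$, and hence $\mathcal V$.

Take $\sigma\ge4\rho$ and $T\le1/\sigma$. Until $\sigma$ is chosen below, no implied constant depends on it. Put

$$X=(P+\iota\sigma J)^{-1},\qquad\Delta_i=M_i-M,\qquad\Xi=\mathbb E_i\Delta_i^\top J\Delta_i.$$

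The block diagonal part of $P+\iota\sigma J$ has an inverse of operator norm at most $1/\sigma$. The off-diagonal part has operator norm at most $\sigma/4$. Thus $\|X\|_{\rm op}\le2/\sigma$. Also $\|\Xi\|\lesssim\mathbb E_i\ell_i^2$.

Since $M^\top JM=J-\Xi$, the matrices $JP'$ and $(J-\Xi)P$ have the same spectrum. Using $P(JP+\iota\sigma)^{-1}=J-\iota\sigma JXJ$, we find

$$\begin{aligned}\mathcal V(Z')-\mathcal V(Z)&=\log\big|\det\big(I-\Xi(J-\iota\sigma JXJ)\big)\big|-\log\det(I-\Xi J)\\&=\sigma\operatorname{Re}\operatorname{tr}(\iota\,\Xi JXJ)+O(\mathbb E_i\ell_i^4).\end{aligned}$$

The resolvent identity gives $\operatorname{Re}(\iota X)=\sigma XJX^*$. So the main term is the client average of

$$\operatorname{tr}(JUJU^*)=\|U_{11}\|^2+\|U_{22}\|^2-\|U_{12}\|^2-\|U_{21}\|^2,\qquad U=\sigma\Delta_iJX.$$

We have $\Delta_i=-\widehat\lambda_i+O(\ell_i^2+\mathbb E_j\ell_j^2)$. Up to an error of the same order,

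$$U=\sigma\begin{pmatrix}\lambda_iX_{21}&\lambda_iX_{22}\\-\lambda_i^\top X_{11}&-\lambda_i^\top X_{12}\end{pmatrix}.$$

Block inversion gives

$$X_{12}=-X_{11}W(B-\iota\sigma)^{-1},\qquad X_{21}=-X_{22}W^\top(A+\iota\sigma)^{-1}.$$

In the leading term of $U$, each diagonal block thus has at most a quarter of the norm of the other block in its row. Absorbing the errors by Young's inequality yields

$$\mathcal V(Z')-\mathcal V(Z)\le-\tfrac38\sigma^2\,\mathbb E_i\|\lambda_i^\top X_{11}\|^2+O(\mathbb E_i\ell_i^4).$$

Next, $X_{11}^{-1}=A+\iota\sigma-W(B-\iota\sigma)^{-1}W^\top$. By Cauchy–Schwarz,

$$\|\lambda_i\|^2\le\|\lambda_i^\top X_{11}\|\big(\|A\lambda_i\|+2\sigma\|\lambda_i\|\big)\lesssim\|\lambda_i^\top X_{11}\|.$$

The last step uses $\sigma T\le1$ and $\|A\lambda_i\|\le\|\mathcal K\lambda_i\|\lesssim1$. The latter holds by (7), because the two summands of $\mathcal K$ commute and are positive semidefinite.

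Lemma 2 gives $\mathbb E_i\ell_i^4\lesssim\mathbb E_i\|\lambda_i\|^4+\|\bar\Lambda\|^4$. Therefore

$$\mathcal V(Z')-\mathcal V(Z)+\mathbb E_i\ell_i^4\le\big(O(1)-c\sigma^2\big)\mathbb E_i\|\lambda_i\|^4+O(\|\bar\Lambda\|^4).$$

Choose $\sigma$ so large that the first coefficient is negative. ∎

### D. Proof of Lemma 4

Write $T=T_r$, $v=v_r$ and $\phi^2=\mathbb E_i\ell_i^3$. Take $\varepsilon_0\le1$. By (8), $v=-\mathcal D^*\bar\Lambda+O(\phi)$. This proves (2). It also shows that the component of $v$ in $\ker\mathcal D$ is $O(\phi)$.

Fix a client and run its flow for time $T$ from both $Z_r$ and $Z_{r+1}$. Mark the second flow with a tilde. Define

$$u=\tilde Z_i-Z_i,\quad w=\tilde W_i-W_i,\quad g=\tilde G_i-G_i,\quad\xi(t)=\int_0^tg,\quad E=\int_0^T\|w\|^2.$$

Let $Q(u)$ be the product of the classifier and projector blocks of $u$. Direct expansion gives

$$\tfrac12\tfrac{d}{dt}\|u\|^2=-\langle g,w\rangle-\langle\tilde G_i+G_i,Q(u)\rangle.\tag{11}$$

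We have $\langle g,w\rangle\ge\alpha\|w\|^2$ and $\|g\|\le\beta\|w\|$. Hence $\|u\|\le2\|v\|$, $E\lesssim\|v\|^2$, and $\|\xi\|\lesssim\sqrt{TE}$. By (8),

$$w=\mathcal Du+O(\sqrt T\|v\|),\qquad\dot u=-\mathcal D^*g+O(\sqrt T\|w\|+\|v\|).\tag{12}$$

In particular, $\int_0^T\|\mathcal Du\|^2\lesssim E+T^2\|v\|^2$.

*Step 1: the difference moves only if it dissipates.* We claim that

$$\sup_t\|u(t)-v\|^2\lesssim E+T\|v\|^2.\tag{13}$$

Let $\Pi$ be the spectral projection of $\mathcal D^*\mathcal D$ onto eigenvalues above $1/T$. By (12), $u(t)-v=-\mathcal D^*\xi(t)+O(T\|v\|)$. Moreover,

$$\|(I-\Pi)\mathcal D^*\xi\|^2\le\|\xi\|^2/T\lesssim E.$$

This handles the component in the range of $I-\Pi$.

For the other component, $\|\Pi u\|^2\le T\|\mathcal Du\|^2$, so $\|\Pi u\|^2\lesssim E+T^2\|v\|^2$ at some time. By (12) and $\|\mathcal D\Pi u\|\le\|\mathcal Du\|$, the total variation of $\|\Pi u\|^2$ is $O(E+T\|v\|^2)$. So $\|\Pi u\|^2\lesssim E+T\|v\|^2$ at all times, which proves (13).

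*Step 2: the dissipation is large.* Since $\mathcal K\succeq k_0$,

$$\|v\|\lesssim\|\mathcal Du(t)\|+\|u(t)-v\|+\phi.$$

Square this, integrate over time, and use (13). For small $T$ we obtain

$$E\ge cT\|v\|^2-O(T\phi^2).\tag{14}$$

*Step 3: averaging.* Integrate (11), and replace $Q(u)$ by $Q(v)$. The error is $O(T\|v\|\sup_t\|u-v\|)$. By (13), it is at most $\alpha E/2+O(T^{3/2}\|v\|^2)$. Also $\int(\tilde G_i+G_i)=2\Lambda_i+O(T^{3/2})$, because $\|\xi\|\lesssim\sqrt T\|v\|$. Hence

$$\|u(T)\|^2\le\|v\|^2-\alpha E-4\langle\Lambda_i,Q(v)\rangle+O(T^{3/2}\|v\|^2).$$

Average over clients. By (2), $\|\bar\Lambda\|\lesssim\varepsilon_0T+T^{3/2}$. For small $\varepsilon_0$ and $T$, inequality (14) shows that $\tilde v=\mathbb E_iu_i(T)$ satisfies

$$\|\tilde v\|^2\le(1-cT)\|v\|^2+O(T\phi^2).$$

If $T_{r+1}=T$, then $v_{r+1}=\tilde v$, and (3) follows.

*Step 4: changing the local time.* Along the flow, the Hessian in $Z$ is bounded below by $-O(1)I$. So the speed increases by at most a constant factor within a round. The integral of the squared speed is the decrease in loss, which is $O(1)$. The speed at time $t$ is therefore $O(t^{-1/2})$, and

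$$\|v_{r+1}-\tilde v\|\lesssim(T_r-T_{r+1})/\sqrt T.$$

Young's inequality with a weight of order $T$ gives (3). ∎

### E. Proof of Theorem 2

For later use, we treat all schedules with

$$0\le T_r-T_{r+1}\le\kappa T_r^3.\tag{15}$$

We take $T_0$ sufficiently small given $\kappa$. Such schedules satisfy $\sum_rT_r=\infty$. The constant schedule has $\kappa=0$.

Fix $\sigma$ from Lemma 3 and put $k_0=\sigma e^{-\mathcal V(Z_0)-1}$. Fix any sufficiently small $\varepsilon\le\varepsilon_0$.

*Step 1: the initial phase.* Centralized gradient flow from $Z_0$ conserves $\mathcal V$, so $\mathcal K\succeq k_0$ along it. Its excess loss therefore decays exponentially. Thus $\int\|\nabla L\|\,dt<\infty$, the weights stay bounded, and the flow converges to a point with product $W^*$.

On bounded sets, one FedAvg round equals

$$Z'=Z-T\nabla_ZL+O(T^2).\tag{16}$$

So FedAvg tracks the centralized flow on bounded time intervals as $T_0\to0$. Choose a large time $t_1$, and let $r_1$ be the first round at which the elapsed time reaches $t_1$. For small $T_0$, we have $\mathcal V(Z_{r_1})\le\mathcal V(Z_0)+\frac12$, and the following hold at $r=r_1$:

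$$\text{round }r\text{ is regular},\qquad\mathcal V(Z_r)\le\mathcal V(Z_0)+1,\qquad\|v_r\|\le\varepsilon T_r.\tag{17}$$

*Step 2: (17) persists.* Suppose it holds for $r_1\le r\le R$. Lemma 4 then applies in these rounds, since $\mathcal K_r\succeq k_0$.

In round $R$, convexity and (7) give

$$T\big(L_i(W_i(T))-L_i(W^*)\big)\le\int_0^T\langle G_i,W_i(t)-W^*\rangle\,dt\le\langle\Lambda_i,W-W^*\rangle+O(T^3).$$

Average over clients and use (2). This gives

$$\mathbb E_iL_i(W_i(T))\le L(W^*)+O(\varepsilon+\sqrt T)\le L(W^*)+1.$$

By (1) and (9), $\|W_{R+1}\|\le\rho$. The rank is preserved because $M$ is close to $I$. So round $R+1$ is regular.

Now (3) applies, with $f_r\lesssim(1+\kappa^2)T_r^3$. With $\varepsilon_r=\|v_r\|/T_r$, it gives

$$\varepsilon_{r+1}^2\le(1-cT_r)\varepsilon_r^2+O\big((1+\kappa^2)T_r^2\big).\tag{18}$$

For small $T_0$, this implies $\varepsilon_{R+1}\le\varepsilon$.

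It remains to bound $\mathcal V$. For $j=1,2$, convexity, (3) and (15) give

$$\frac{\|v_{r+1}\|^{2j}}{T_{r+1}}\le\frac{\|v_r\|^{2j}}{T_r}-c\|v_r\|^{2j}+O(f_r^j).$$

Also $f_r^j\lesssim T_0^j\,\mathbb E_i\ell_i^{2j}+\kappa^j(T_r-T_{r+1})^j$. Summing and using (2), we obtain

$$\sum_{r=r_1}^R\|\bar\Lambda_r\|^{2j}\le o(1)\Big(1+\sum_{r=r_1}^R\mathbb E_i\ell_i^{2j}\Big),\tag{19}$$

where $o(1)\to0$ as $T_0\to0$, uniformly in $R$. Sum Lemma 3 and apply (19) with $j=2$:

$$\mathcal V(Z_{R+1})+\tfrac12\sum_{r=r_1}^R\mathbb E_i\ell_i^4\le\mathcal V(Z_0)+1.\tag{20}$$

This completes the induction.

*Step 3: the limit.* Let $T$ be constant. Since $\mathcal V\ge0$, inequality (20) shows that $\ell_i\to0$ for every client. By (9), $W_i(T)\to W_i^*$ and $W_r\to\overline W$.

If some $W_i^*\ne\overline W$, then (7) forces $\|\mathcal K_r\|_{\rm op}\to\infty$. Since $\|\mathcal K_r\|_{\rm op}\le\|Z_r\|^2$, the weights diverge.

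*Step 4: the rate.* Lemmas 1 and 2 give

$$\log\det P_{r+1}-\log\det P_r\ge c\,\mathbb E_i\ell_i^2-O(\|\bar\Lambda_r\|^2).$$

By (17), $\|Z_R\|\lesssim R$ for $R\ge\max(r_1,1)$. Summing and using (19) with $j=1$ yields $\sum_{r=r_1}^R\mathbb E_i\ell_i^2\lesssim\log R$.

By (9), $T_r^2\|W_{r+1}-\overline W\|^2\lesssim\mathbb E_i\ell_i^2$. The rounds before $r_1$ contribute $O(1)$. Hence

$$\sum_{r<R}T_r^2\|W_{r+1}-\overline W\|^2\lesssim\log R,\tag{21}$$

with a constant independent of the schedule. For constant $T$, this is the stated rate. ∎

### F. Proof of Theorem 3

For $a\le1/2$, the schedule satisfies (15) with $\kappa=a/b^2$. Parts 1 and 4 follow from (21).

*Part 2.* Take a small ball around the limit of the centralized flow, on which $\mathcal K\succeq k_0/2$. There $F=L(W)-L(W^*)$ satisfies $\|\nabla_ZL\|^2\asymp F$. By (16),

$$F_{r+1}\le(1-cT_r)F_r+O\big(T_r^2\sqrt{F_r}+T_r^4\big),$$

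and so $\sqrt{F_{r+1}}\le(1-cT_r)\sqrt{F_r}+O(T_r^2)$.

Summing shows that the path length after round $r_1$ is $O(\sqrt{F_{r_1}}+\sum_rT_r^2)$, as long as the iterates stay in the ball. This is arbitrarily small for large $t_1$ and $r_0$, so they never leave it. Since $\sum_rT_r=\infty$ and $T_r\to0$, we get $F_r\to0$.

*Part 3.* Use Appendix E. By (18), $\varepsilon_r\to0$. Put

$$\theta_r=T_r\|Z_r\|^2,\qquad o_r=\theta_r+\varepsilon_r+\sqrt{T_r}.$$

By (7), $W_i(t)-W_r=O(\theta_r+T_r^2)$. By (2), $\|\bar\Lambda_r\|\lesssim T_r(\varepsilon_r+\sqrt{T_r})$. Together these give $\nabla L(W_r)=O(o_r)$. Hence

$$W_r=W^*+O(o_r),\qquad G_i(t)=G_i^*+O(o_r).$$

While $o_r\le1$, it follows that $M=I-\widehat{\bar\Lambda}+\frac12T_r^2(S+O(o_r))$. Since $\langle Z,\widehat{\bar\Lambda}Z\rangle=2\langle\bar\Lambda,W\rangle$,

$$\|Z_{r+1}\|^2\le\big(1+T_r^2(\zeta^2+O(o_r))\big)\|Z_r\|^2+O(\|\bar\Lambda_r\|).$$

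Also $T_{r+1}/T_r=1-T_r^2/(2b^2)+O(T_r^4)$. Therefore

$$\theta_{r+1}\le\Big(1-T_r^2\Big[\frac1{2b^2}-\zeta^2-O(o_r)\Big]\Big)\theta_r+O\big(T_r^2(\varepsilon_r+\sqrt{T_r})\big).$$

Fix $\theta_*$ so small that the bracket is at least a positive constant whenever $o_r\le3\theta_*$. Then choose $\varepsilon$ and $T_0$ small enough that $\theta_{r_1}\le\theta_*$ and the recursion preserves $\theta_r\le\theta_*$. Since $\sum_rT_r^2=\infty$ and $\varepsilon_r+\sqrt{T_r}\to0$, we get $\theta_r\to0$. Hence $W_r\to W^*$. ∎

### G. Proof of Theorem 4

Throughout, $G_i$ is the gradient of the cross-entropy term alone.

*Part 1.* By the rank condition, we can choose a fixed matrix $V$, with columns orthogonal to the anchors, as follows.

- For the feature penalty, take $\Phi_0V=I_p$ and $\Theta_0^\top V=0$. Set $U=\Phi V$, $Y=\Theta^\top V$, $H=G_i$, and $\Sigma=\mu\,\mathbb E_{\mathbb P_i}\psi\psi^\top$.
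- For the classifier penalty, take $\Theta_0^\top V=I_d$ and $\Phi_0V=0$. Set $U=\Theta^\top V$, $Y=\Phi V$, $H=G_i^\top$, and $\Sigma=\nu I$.

The calibration gradient vanishes on $V$. In both cases,

$$\dot U=-HY,\qquad\dot Y=-H^\top U-\Sigma Y.$$

Moreover, $H$ and $\Sigma$ are bounded, and $H^\top H\preceq O(1)\Sigma$. In the first case this follows from $\|G_iz\|^2\le2\,\mathbb E_{\mathbb P_i}(\psi^\top z)^2$.

The matrix $D_V=U^\top U-Y^\top Y$ starts at $I$. During client $i$'s flow it increases by $N_i=2\int_0^TY^\top\Sigma Y\,dt$. For any vector $z$, Cauchy–Schwarz gives

$$\sup_t\|(U_i(t)-U)z\|^2+\Big\|\int_0^T\Sigma Yz\,dt\Big\|^2\lesssim T\,z^\top N_iz.$$

Hence $Y_i(T)z=Yz-(\int H)^\top Uz+e_i$, with $\|e_i\|^2\lesssim Tz^\top N_iz$.

Let $\Gamma=\mathbb E_i\lambda_i\lambda_i^\top$ in the first case, and $\Gamma=\mathbb E_i\lambda_i^\top\lambda_i$ in the second. With $\operatorname{Var}$ denoting total variance across clients,

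$$\begin{aligned}z^\top(D_V'-D_V)z&=\mathbb E_i\,z^\top N_iz+\operatorname{Var}(Y_i(T)z)-\operatorname{Var}(U_i(T)z)\\&\ge(1-O(T))\,\mathbb E_i\,z^\top N_iz+\tfrac12z^\top U^\top\Gamma Uz.\end{aligned}$$

For small $T$, we obtain $D_V'\succeq D_V+\frac12U^\top\Gamma U$. Thus $0\prec D_V\preceq U^\top U$ in every round, and $UD_V^{-1}U^\top\succeq I$. It follows that

$$\det D_V'\ge\det D_V\cdot\det(I+\Gamma/2)\ge\det D_V\cdot\big(1+\tfrac12\mathbb E_i\|\lambda_i\|^2\big).$$

By (4), and the same inequality for the calibration loss, the squared norm of the layer without a quadratic penalty grows at rate at most $4\log C$. Averaging cannot increase it beyond the client average. So $\det D_V$ grows at most polynomially in $R$, and

$$\sum_{r<R}\mathbb E_i\|\lambda_i\|^2\lesssim\log R.$$

Apply (6) with $\xi_i=0$, followed by Minkowski's inequality.

*Part 2.* By (4) and the positive definite second moments, each local flow satisfies

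$$\tfrac d{dt}\|\Phi\|^2\le O(1)-\nu\|\Phi\|^2,\qquad\tfrac d{dt}\|\Theta\|^2\le O(1)-c\mu\|\Theta\|^2.$$

A product of sufficiently large balls is therefore invariant under every local flow. It is convex, so it is also invariant under averaging. On this set the parameters move at bounded speed, and the predictions are Lipschitz in the parameters. Hence $\delta_r=O(T)$ in every round. ∎
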